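\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\hHD}{\widehat{\mathrm{HD}}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\DeclareMathOperator{\avg}{avg}

\title{Sharp Thresholds for Finding Super-spreaders\\ in SIS Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

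\begin{document}
\maketitle

\begin{abstract}
High-degree vertices (super-spreaders) of an unknown contact network can be recognized by how quickly they are re-infected in a Susceptible-Infected-Susceptible (SIS) epidemic. Sridhar and Ghosh showed that, in an $n$-vertex graph, more than $2/\alpha$ re-infections suffice to separate degree $n^\alpha$ from degree $n^{o(1)}$. Their work leaves open how much data is necessary, and whether so wide a degree gap is needed.

We answer both questions. Let $\beta$ and $\gamma$ be the infection and recovery rates, and let $r=\beta D/((\beta+\gamma)d)$. For $r$ bounded below by a constant greater than one, and under mild growth conditions, separating degree $D$ from degree $d$ takes $(1+o(1))\log n/(\log r-1+1/r)$ re-infections. A simple algorithm achieves this on every graph, and no estimator does better in the worst case. In the setting of Sridhar and Ghosh, apart from one borderline case, the threshold is exactly $\lfloor 1/\alpha\rfloor+1$, and we find the limiting optimal success probability for every fixed observation window. Finally, there is a phase transition at $D/d=1+\gamma/\beta$: for $D=n^\alpha$, logarithmic observation time suffices above this ratio and polynomial time is necessary below it.
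\end{abstract}

\section{Introduction}

Immunizing a few well-connected individuals can change the course of an epidemic \cite{pastor2002,dezso2002}. When the contact network is hidden, these individuals have to be found from the epidemic itself, and the intervention must wait until enough data has been collected. It is therefore important to know the shortest observation window in which they can be identified.

Sridhar and Ghosh \cite{sridhar2026} studied this problem for the Susceptible-Infected-Susceptible (SIS) process. They considered $n$-vertex graphs with a bounded number of vertices of degree at least $D=n^\alpha$, all other degrees being at most $d=n^{o(1)}$. Their main theorem classifies every vertex that has been re-infected $K>2/\alpha$ times, so a window of length $O(1/\alpha)$ is enough. They give no lower bound. Moreover, their test looks at one vertex at a time, and a super-spreader also affects the trajectories of its $n^\alpha$ neighbors. An estimator that uses all of the data could conceivably be much faster.

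In this paper, we determine the amount of data that is needed, including the leading constant, for degree ratios $D/d$ ranging from polynomial down to constant. With infection rate $\beta$ and recovery rate $\gamma$, the critical number of re-infections is
\begin{equation}
\label{eq:Kstar}
K_*:=\frac{\log n}{\log r-1+1/r},\qquad r:=\frac{\beta}{\beta+\gamma}\cdot\frac Dd ,
\end{equation}
provided $r$ stays above $1$ (Theorem \ref{thm:reinfections}). In the setting of \cite{sridhar2026}, we obtain the exact integer threshold $\lfloor1/\alpha\rfloor+1$ and the exact limit of the optimal success probability (Theorem \ref{thm:exact}). When $K_*\to\infty$, that probability jumps from $0$ to $1$ at observation time $K_*/\gamma$ (Theorem \ref{thm:time}). The restriction on $r$ is necessary: if $r\le 1$ and $D=n^\alpha$, every estimator needs a window of length $\Omega(n^{\min\{\alpha/2,1-\alpha\}})$ (Theorem \ref{thm:transition}). All of the lower bounds apply to estimators that see the entire trajectory and know the parameters.

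\emph{Related work.}
The closest work is \cite{sridhar2026}. The use of re-infection times is due to that paper, as is the observation that a high-degree vertex keeps its own neighborhood infected. The search for super-spreaders was introduced for Susceptible-Infected (SI) cascades by Mossel and Sridhar \cite{mossel2024}. In that model there is a transition at degree $\sqrt n$ \cite{mossel2024,brandenberger2025}. Dreveton, M\"urmann and Thiran \cite{dreveton2026} recover a planted dense subgraph from one SI cascade, and Elahi, M\"urmann and Thiran \cite{elahi2025} reconstruct the whole graph from SIS data.

The denominator in \eqref{eq:Kstar} is a Kullback--Leibler divergence between exponential laws. Bounds of the form $\log n/\mathrm{KL}$ are familiar from the search for a few anomalous streams among $n$ independent ones; see Malloy and Nowak \cite{malloy2014}. Our streams interact, and the main work is to construct graphs on which the interaction reveals almost nothing. The last step of our converse is the comparison with an auxiliary measure that is standard in channel coding \cite{polyanskiy2010}.

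\emph{Notation.}
Graphs are simple and undirected, with vertex set $V$ of size $n$. Limits are taken as $n\to\infty$, and implicit constants may depend on $\beta$ and $\gamma$. We write $Z_n=\OP(z_n)$ if $Z_n/z_n$ is tight and $Z_n=\oP(z_n)$ if it tends to $0$ in probability. ``With high probability'' means with probability $1-o(1)$.

\emph{Organization.}
Section \ref{sec:results} gives the model, the theorems and the algorithm. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:conclusion} lists open questions.

\section{Definitions and main results}
\label{sec:results}

\subsection{The SIS model}

Fix $\beta,\gamma>0$. Let $X_u(t)$ equal $1$ if vertex $u$ is infected at time $t$ and $0$ if it is susceptible. In the SIS process on a graph $G$ \cite{liggett1999}, infected vertices recover at rate $\gamma$, and a susceptible vertex $u$ becomes infected at rate
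\begin{equation}
\label{eq:rate}
p_u=\beta\sum_{u'\sim u}X_{u'}(t),
\end{equation}
where the sum is over the neighbors of $u$. The initial state is arbitrary. An \emph{estimator} is a possibly randomized map from the trajectory $(X(t))_{0\le t\le T}$ to a set $\hHD\subset V$.

Let $I_k(v)$ be the time at which the $k$th infectious period of $v$ begins, with $I_1(v)=0$ if $v$ is initially infected, and let $S_k(v)$ be the time at which it ends. As in \cite{sridhar2026}, we write
\[
V_K(T):=\{v: I_{K+1}(v)\le T\}
\]
for the set of vertices with at least $K$ observed re-infections.

Let $1\le d<D<n$ be integers depending on $n$, and let $m\ge1$ be fixed. We set $\HD:=\{v:\deg(v)\ge D\}$. The class $\cG(m,d,D)$ consists of the graphs in which $|\HD|\le m$ and every other vertex has degree at most $d$. Put
\[
\rho:=\frac{\beta}{\beta+\gamma},\qquad \varphi(x):=\log x-1+\frac1x ,
\]
so that $r=\rho D/d$ and $K_*=\log n/\varphi(r)$. The function $\varphi$ is nonnegative. On $[1,\infty)$ it increases from $0$ to $\infty$ and satisfies $\varphi'(x)\le1/x$.

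Our algorithm needs only the following separation.

\begin{assumption}
\label{as:gap}
We have $\liminf D/d>1+\gamma/\beta$, that is, $\liminf r>1$. In addition, $D/\log n\to\infty$.
\end{assumption}

This gives $1\le K_*=O(\log n)$ for large $n$. The matching lower bounds use one more condition.

\begin{assumption}
\label{as:converse}
We have $D=o(n)$ and $d/K_*^2\to\infty$.
\end{assumption}

The condition on $d$ always holds if $d/\log^2n\to\infty$. When $D/d$ grows polynomially, it only asks that $d\to\infty$.

\subsection{Thresholds for estimating high-degree vertices}

Our first result identifies $K_*$ as the number of re-infections needed to classify a vertex.

\begin{theorem}
\label{thm:reinfections}
Let Assumption \ref{as:gap} hold and fix $\epsilon\in(0,1)$.

(a) Let $K\ge(1+\epsilon)K_*$, and let $\hHD$ be the output of Algorithm \ref{alg} with $\lambda=\beta d$. Uniformly over all $n$-vertex graphs, all initial states and all $T>0$,
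\begin{gather*}
\p\big(\deg(v)\le d\text{ for some }v\in\hHD\big)\le 2/\log n,\\
\max_{v\in\HD}\p\big(v\in V_K(T)\setminus\hHD\big)=o(1).
\end{gather*}
In particular, on $\cG(m,d,D)$ we have $\hHD\cap V_K(T)=\HD\cap V_K(T)$ with high probability.

(b) Let Assumption \ref{as:converse} hold as well, let $1\le K\le(1-\epsilon)K_*$, and let $T=K/\gamma$. There is $c=c(\epsilon)>0$ such that, for large $n$, every estimator differs from $\HD\cap V_K(T)$ with probability at least $c$ for some graph in $\cG(1,d,D)$ and some initial state.
\end{theorem}

The two bounds in part (a) allow any number of high-degree vertices and any number of vertices with degree between $d$ and $D$. For $D=n^\alpha$ and $d=n^{a+o(1)}$ with $0\le a<\alpha$, we get $K_*\to1/(\alpha-a)$. Polylogarithmic values of $D$ and constant ratios $D/d$ are covered too.

We next consider the observation time. A vertex that the epidemic never reaches cannot be classified, so we start the clock with the high-degree vertices infected. Define the optimal success probability
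\[
\Pi_n(T):=\sup_{\hHD}\ \inf_{G,\,X(0)}\ \p\big(\hHD=\HD\big),
\]
where the infimum is over $G\in\cG(m,d,D)$ and initial states in which all of $\HD$ is infected. The estimator may depend on $\beta,\gamma,m,d,D$. In the setting of \cite{sridhar2026}, we compute the limit of $\Pi_n(T)$.

\begin{theorem}
\label{thm:exact}
Fix $\alpha\in(0,1)$ and $T>0$. Let $D=\lceil n^\alpha\rceil$ and $d=n^{o(1)}$. If $1/\alpha$ is an integer, suppose also that $d\to\infty$. Put $K_\alpha:=\lfloor1/\alpha\rfloor+1$.

(a) For fixed $K\ge1$, the set $\HD\cap V_K(T)$ can be recovered with high probability, uniformly over $\cG(m,d,D)$ and initial states, if and only if $K\ge K_\alpha$.

(b) We have
\[
\lim_{n\to\infty}\Pi_n(T)=\p\big(\Poi(\gamma T)\ge K_\alpha\big)^m,
\]
and Algorithm \ref{alg} attains this limit.
\end{theorem}

Thus the shortest window with limiting error probability $\delta$ is the $(1-\delta)^{1/m}$-quantile of the Gamma distribution with shape $K_\alpha$ and rate $\gamma$. The sufficiency of $K_\alpha$ in this particular regime could also be obtained by retuning the threshold in \cite{sridhar2026}. The main content of the theorem is that no other use of the data does better.

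For smaller degree ratios, the observation time has a sharp threshold.

\begin{theorem}
\label{thm:time}
Let Assumptions \ref{as:gap} and \ref{as:converse} hold, suppose that $K_*\to\infty$, and fix $\epsilon\in(0,1)$. Then
\[
\Pi_n(T)\to
\begin{cases}
1&\text{if }T\ge(1+\epsilon)K_*/\gamma,\\
0&\text{if }T\le(1-\epsilon)K_*/\gamma.
\end{cases}
\]
\end{theorem}

Our last result shows that the constant $1+\gamma/\beta$ in Assumption \ref{as:gap} cannot be lowered. At or below this ratio, it is hard even to place the super-spreader on a list of $o(n)$ vertices.

\begin{theorem}
\label{thm:transition}
Suppose that $d<D\le(1+\gamma/\beta)d$ and
\[
1\le T=o\big(\min\{\sqrt D,\ n/D\}\big).
\]
Consider any estimator whose output has size at most $b_n=o(n)$. There are a graph in $\cG(1,d,D)$ with $\HD=\{v\}$ and an initial state with $v$ infected for which $\p(v\in\hHD)=o(1)$.
\end{theorem}

For example, let $D=\lceil n^\alpha\rceil$ and $D/d\to c>1$. If $c>1+\gamma/\beta$, the optimal observation time is $(1+o(1))\log n/(\gamma\varphi(\rho c))$. If $c<1+\gamma/\beta$, it is $\Omega(n^{\min\{\alpha/2,1-\alpha\}})$.

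\subsection{The estimation algorithm}

The quantity $r$ compares two extreme cases. A vertex of degree $d$ is re-infected at rate at most $\beta d$, and in a large clique this rate is nearly attained. A vertex of degree $D$ is infected almost all the time, so after a short initial period about a fraction $\rho$ or more of its neighbors are infected. Its re-infection rate is then at least about $\beta\rho D$, which is the rate at the center of a star. The ratio of the two rates is $r$.

The likelihood ratio test between two exponential rates depends on the sum of the samples. We therefore replace the maximum used in \cite{sridhar2026} by
\[
W_k(v):=\sum_{j=1}^k\big(I_{j+1}(v)-S_j(v)\big),
\]
with $W_k(v):=\infty$ if $I_{k+1}(v)=\infty$. We also test all values of $k$ at once, so that neither $K$ nor $D$ is an input.

\begin{algorithm}[h]
\caption{Testing cumulative re-infection times}
\label{alg}
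\begin{algorithmic}[1]
\Require The trajectory on $[0,T]$ and a rate $\lambda>0$.
\Ensure A set $\hHD\subset V$.
\State For $k\ge1$, let $\theta_k>1$ solve $k\varphi(\theta_k)=\log(k^2n\log n)$.
\State Return the set of $v$ such that, for some $k\ge1$,
\[
I_{k+1}(v)\le T\quad\text{and}\quad W_k(v)\le k/(\lambda\theta_k).
\]
\end{algorithmic}
\end{algorithm}

\begin{remark}[Unknown parameters]
The proof of Theorem \ref{thm:reinfections}(a) does not need $d$ to be an integer. Any $\lambda\ge\beta d$ may therefore be used, with $\lambda/\beta$ replacing $d$ in Assumption \ref{as:gap} and in $K_*$. In Theorem \ref{thm:exact}, the choice $\lambda=d\log n$ is optimal and uses none of $\alpha,\beta,\gamma,m$. The choice $\lambda=n^\eta$ with $0<\eta<\alpha-1/K_\alpha$ is also optimal and, like the algorithm of \cite{sridhar2026}, uses only $\alpha$.
\end{remark}

\section{Analysis of re-infection times: Proofs of the upper bounds}
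\label{sec:upper}

We use two standard constructions of the process. In the graphical construction \cite{liggett1999}, a vertex has Poisson recovery marks of rate $\gamma$ and receives Poisson arrows of rate $\beta$ from each neighbor. An arrow infects its target if its source is infected.

In the threshold construction, which is in the spirit of Sellke \cite{sellke1983}, a vertex $v$ has i.i.d.\ $\Exp(\gamma)$ infectious periods and, independently, i.i.d.\ $\Exp(1)$ thresholds $E_1,E_2,\dots$. It is re-infected for the $k$th time when $\int_{S_k(v)}^tp_v\,ds$ reaches $E_k$. An initially susceptible vertex has one more threshold for its first infection. Let $\Gamma_k=\Gamma_k(v)$ be the sum of the first $k$ infectious periods, so that
\begin{equation}
\label{eq:decomposition}
I_{k+1}(v)=I_1(v)+\Gamma_k(v)+W_k(v).
\end{equation}
Different vertices use independent randomness. The construction may be chosen separately for each vertex without changing the law of the process.

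\subsection{Re-infection times of a high-degree vertex}

The following lemma gives the re-infection rate $\beta\rho D$ with the correct constant.

\begin{lemma}
\label{lem:high}
Fix $\eta>0$, let $1\le K=o(D)$, and let $y_n\to\infty$. Uniformly over graphs, initial states and $v\in\HD$,
\[
\p\big(I_1(v)<\infty,\ \beta\rho D\,W_K(v)>(1+\eta)K+y_n\big)=o(1).
\]
\end{lemma}

Its proof compares the neighbors of $v$ with independent chains, for which we need a maximal inequality. Write $\kappa:=\beta+\gamma$.

\begin{lemma}
\label{lem:chains}
Let $\bar\xi(t)$ be the average of $s$ i.i.d.\ Markov chains on $\{0,1\}$ that jump up at rate $\beta$ and down at rate $\gamma$. For all $t_0,x>0$,
\[
\p\Big(\sup_{t\le t_0}|\bar\xi(t)-\E\bar\xi(t)|\ge x\Big)\le\frac{e^{2\kappa}\lceil t_0\rceil}{4sx^2}.
\]
\end{lemma}

\begin{proof}
Each chain $\xi$ has drift $\beta-\kappa\xi$. Hence $M(t):=e^{\kappa t}(\bar\xi(t)-\E\bar\xi(t))$ is a martingale, and $\E M(t)^2\le e^{2\kappa t}/(4s)$. A deviation of size $x$ during $[j,j+1]$ forces $|M|\ge e^{\kappa j}x$ at some time in that interval. By Doob's inequality, this has probability at most $e^{2\kappa}/(4sx^2)$. Sum over $0\le j<\lceil t_0\rceil$.
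\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:high}]
By the strong Markov property we may assume $I_1(v)=0$. Decreasing $y_n$ only enlarges the event, so we may also assume $y_n\le\sqrt D$. Then
\[
h:=\frac{(1+\eta)K+y_n}{\beta\rho D}=o(1).
\]
Use the threshold construction at $v$ and the graphical construction elsewhere. Let $\sigma$ be the minimum of $I_{K+1}(v)$ and the time at which the total susceptible time of $v$ reaches $h$. Then $\sigma\le\Gamma_K+h=\OP(K)$.

Choose $D$ neighbors of $v$. For each such neighbor $u$, let $\xi_u$ start at $0$, be set to $1$ at every arrow from $v$ to $u$, and be set to $0$ at every recovery mark of $u$. These are i.i.d.\ chains as in Lemma \ref{lem:chains}, with mean $\rho(1-e^{-\kappa t})$. Since $K=o(D)$, that lemma gives
\[
\sup_{t\le\sigma}|\bar\xi(t)-\rho(1-e^{-\kappa t})|=\oP(1).
\]

Let $F$ count the arrows from $v$ to the chosen neighbors that occur by time $\sigma$ while $v$ is susceptible. Then $\E F\le\beta Dh=o(D)$. If $\xi_u(t)=1$ but $X_u(t)=0$, then $v$ was susceptible at the time of its latest arrow to $u$. So at every $t\le\sigma$, the vertex $v$ has at least $D\bar\xi(t)-F$ infected neighbors. Uniformly in $t\le\sigma$, we obtain
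\[
p_v\ge\beta\rho D\big(1-e^{-\kappa t}-\oP(1)\big).
\]

Define $\eta'\in(0,1)$ by $(1+\eta')/(1-\eta')=1+\eta$. The variable $\Gamma_1$ is positive and its law does not depend on $n$. With high probability, the error term above is therefore at most $\eta'(1-e^{-\kappa\Gamma_1})$. We also have $S_k(v)\ge\Gamma_k\ge\Gamma_1$. On the same event, it follows that
\[
p_v\ge(1-\eta')\beta\rho D(1-e^{-\kappa\Gamma_k})
\]
throughout the part of the $k$th susceptible period that precedes $\sigma$. The total susceptible time $H$ of $v$ in $[0,\sigma]$ then satisfies
\begin{align*}
(1-\eta')\beta\rho D\,H&\le\sum_{k=1}^K\frac{E_k}{1-e^{-\kappa\Gamma_k}}\\
&\le\sum_{k=1}^KE_k+\sum_{k=1}^\infty\frac{E_k}{e^{\kappa\Gamma_k}-1}.
\end{align*}
By the strong law of large numbers, the last series and $\sup_j\{\sum_{k\le j}E_k-(1+\eta')j\}$ are almost surely finite. Their laws do not depend on $n$. Hence $\beta\rho D\,H\le(1+\eta)K+\OP(1)$, and $H<h$ with high probability. In that case $\sigma=I_{K+1}(v)$ and $W_K(v)=H<h$.
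\end{proof}

\begin{corollary}
\label{cor:poisson}
Let $v\in\HD$ be initially infected and let $1\le K=o(D)$. The symmetric difference of the events $\{v\in V_K(T)\}$ and $\{\Gamma_K(v)\le T\}$ has probability $o(1)$, uniformly in $T$, the graph and the initial state. The second event has probability $\p(\Poi(\gamma T)\ge K)$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:high} gives $W_K(v)=\oP(1)$. Now use \eqref{eq:decomposition} and the fact that the density of $\Gamma_K$ is at most $\gamma$.
\end{proof}

\subsection{Classifying vertices: Proof of Theorem \ref{thm:reinfections}(a)}

If $\deg(v)\le d$, then $p_v\le\lambda$ and so $\lambda W_k(v)\ge E_1+\dots+E_k$. For $\theta>1$, a Chernoff bound with parameter $\theta-1$ gives
\[
\p(E_1+\dots+E_k\le k/\theta)\le e^{(\theta-1)k/\theta}\theta^{-k}=e^{-k\varphi(\theta)}.
\]
Thus $v$ passes the $k$th test with probability at most $1/(k^2n\log n)$. Summing over $k$ and $v$ proves the first bound.

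For the second, let $k:=\lceil(1+\epsilon)K_*\rceil\le K$. Since $k=O(\log n)$, we have $k=o(D)$ and $k\varphi(\theta_k)=(1+o(1))\log n$. Consequently $\varphi(\theta_k)\le(1-c)\varphi(r)$ for large $n$, where $c:=\epsilon/(2+2\epsilon)$. In particular $\theta_k<r$, and $\varphi'(x)\le1/x$ yields
\[
r/\theta_k-1\ge\log(r/\theta_k)\ge\varphi(r)-\varphi(\theta_k)\ge c\varphi(r).
\]
By Assumption \ref{as:gap}, there is a constant $\eta>0$ with $c\varphi(r)/2\ge\eta$ for large $n$. Using also $k\varphi(r)\ge\log n$, we get
\[
\beta\rho D\cdot\frac{k}{\lambda\theta_k}=\frac{kr}{\theta_k}\ge(1+\eta)k+\frac c2\log n.
\]
By Lemma \ref{lem:high}, the probability that a given $v\in\HD$ is ever infected and has $W_k(v)>k/(\lambda\theta_k)$ is $o(1)$. Since $V_K(T)\subset V_k(T)$, the second bound follows. The statement about $\cG(m,d,D)$ follows from a union bound over $\HD$. \qed

\subsection{Observation time: Upper bounds in Theorems \ref{thm:exact} and \ref{thm:time}}

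Let $(1+\epsilon')K_*\le K=o(D)$ for some fixed $\epsilon'>0$. The variables $\Gamma_K(v)$, $v\in\HD$, are independent. By Theorem \ref{thm:reinfections}(a) and Corollary \ref{cor:poisson}, Algorithm \ref{alg} satisfies
\begin{equation}
\label{eq:success}
\p\big(\hHD=\HD\big)\ge\p\big(\Poi(\gamma T)\ge K\big)^m-o(1)
\end{equation}
uniformly over the instances in the definition of $\Pi_n(T)$.

In Theorem \ref{thm:exact}, we have $K_*\to1/\alpha<K_\alpha$. So Theorem \ref{thm:reinfections}(a) applies to every $K\ge K_\alpha$, and \eqref{eq:success} holds with $K=K_\alpha$. In Theorem \ref{thm:time}, take $K=\lceil(1+\epsilon/2)K_*\rceil$. The right side of \eqref{eq:success} then tends to $1$ whenever $\gamma T\ge(1+\epsilon)K_*$. \qed

\section{Hiding a high-degree vertex: Proofs of the lower bounds}
\label{sec:lower}

We hide the center of a star among the vertices of many cliques. The difficulty is that the leaves also carry information, since no leaf can become infected while the center is susceptible. Each susceptible period of the center suppresses a constant number of leaf infections on average. When $r$ is bounded, this signal is of the same order as the one in the re-infection times. We dilute it by choosing each leaf at random from a block of $B$ vertices. The other vertices of the block are attached to a low-degree vertex that is almost always infected.

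\subsection{The construction}

Throughout Sections \ref{sec:lower}-A to \ref{sec:lower}-D, we assume that
\begin{equation}
\label{eq:standing}
\begin{gathered}
d\to\infty,\qquad d<D=o(n),\qquad \rho D>d-1,\\
T=\Omega(1),\qquad T=o(\sqrt d),
\end{gathered}
\end{equation}
and that we are in one of two cases:
\begin{itemize}
\item the \emph{plain case}, where $B=1$;
\item the \emph{diluted case}, where $D=O(d)$ and $B=\lfloor\min\{d/2,\,n/(4D)\}\rfloor$, so that $B\to\infty$.
\end{itemize}

Set aside $BD$ \emph{leaves}, divided into blocks $U_1,\dots,U_D$ of size $B$. In the diluted case, also form $\lceil D/\lfloor d/2\rfloor\rceil=O(1)$ disjoint cliques of size $\lfloor d/2\rfloor$, and choose distinct vertices $a_1,\dots,a_D$ in them, called \emph{anchors}. In the plain case there are no anchors, and all terms involving them are omitted. Divide the remaining vertices into cliques of size $d+1$, leaving at most $d$ vertices isolated. The members of these last cliques are the \emph{candidates}. They form a set $\cC$ with $|\cC|\ge n/2$ for large $n$.

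Given $v\in\cC$ and $A=(A_1,\dots,A_D)\in U_1\times\dots\times U_D$, form a graph $G_{v,A}$ as follows. Delete the edges between $v$ and the other $d$ members of its clique, which we call its \emph{mates}. Join $v$ to $A_1,\dots,A_D$. For each $j$, join $a_j$ to every vertex of $U_j\setminus\{A_j\}$. Anchors have degree at most $d/2+B\le d$, so $G_{v,A}\in\cG(1,d,D)$ and $\HD=\{v\}$.

At time $0$, the leaves are infected independently with probability $\rho$, and all other vertices are infected. Let $P_v$ be the law of the trajectory on $[0,T]$ when $A$ is uniform. Let $\p$ be the joint law when $v$ is also uniform in $\cC$. The worst-case error of an estimator is at least its error under $\p$. We write $N_u$ for the number of infections of $u$ in $(0,T]$.

The main technical result of this section is the following.

\begin{proposition}
\label{prop:hidden}
Let $\hHD$ be any estimator.

(a) If $k=k_n$ satisfies
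\begin{equation}
\label{eq:margin}
\frac{\log n-k\varphi(r)}{\sqrt T+T/B}\to+\infty,
\end{equation}
then
\begin{equation}
\label{eq:hidden}
\p\big(v\in\hHD,\ |\hHD|\le m,\ N_v\le k\big)=o(1).
\end{equation}

(b) If $d=\lceil\rho D\rceil$, $T=o(B)$ and $|\hHD|\le b_n=o(n)$, then $\p(v\in\hHD)=o(1)$.
\end{proposition}

The proof uses two auxiliary processes. A \emph{rate system} is a family $(p_u)_{u\in V}$ of nonnegative functions of the state. It defines a Markov chain in which infected vertices recover at rate $\gamma$ and a susceptible vertex $u$ is infected at rate $p_u$. All rate systems below start from the initial law just described.

Let $\bar P_v$ be the law of the rate system obtained by averaging the rates \eqref{eq:rate} of $G_{v,A}$ over $A$. From now on, $p$ denotes these averaged rates. If $Y$ is the fraction of leaves that are infected, then
\begin{equation}
\label{eq:averaged}
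\begin{aligned}
p_v&=\beta DY,\\
p_u&=\beta\big(X_v/B+(1-1/B)X_{a_j}\big),\quad u\in U_j.
\end{aligned}
\end{equation}
Let $Q$ be the law of the rate system $q$ defined as follows. Each candidate clique, including that of $v$, runs as an isolated SIS process on the complete graph with $d+1$ vertices. The leaves have rates
\[
q_u=\beta\big(1/B+(1-1/B)X_{a_j}\big),\quad u\in U_j.
\]
All other vertices have $q_u=p_u$. Note that $Q$ does not depend on $v$.

We first describe typical trajectories of $\bar P_v$. We then show that $P_v$ is close to $\bar P_v$, and finally compare $\bar P_v$ with $Q$. By symmetry, all estimates are uniform in $v$. We use the standard likelihood ratio formula for jump processes with given intensities \cite[Ch.~VI]{bremaud1981}, in the forms \eqref{eq:sde} and \eqref{eq:llr} below.

\subsection{Typical behavior of the averaged process}

Put $\Lambda_u:=\int_0^Tp_u(1-X_u)\,dt$. Suppose that $u$ is initially infected. In the threshold construction, $N_u\le M$ and $\Lambda_u\le E_1+\dots+E_M$, where $M:=|\{k\ge1:\Gamma_k\le T\}|\sim\Poi(\gamma T)$ is independent of the thresholds. Also, $N_u-\Lambda_u$ is the terminal value of a compensated counting process. Under $\bar P_v$, we therefore have
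\begin{equation}
\label{eq:Lambda}
\begin{gathered}
\E(N_u-\Lambda_u)^2=\E\Lambda_u=\E N_u\le\gamma T,\\
\E e^{\Lambda_u/2}\le\E2^M=e^{\gamma T}.
\end{gathered}
\end{equation}

Let $\zeta:=\sqrt{T/d}$. By \eqref{eq:standing}, we have $\zeta=o(1)$ and $(1+T)(\log d)/d=o(\zeta)$.

\begin{lemma}
\label{lem:typical}
The following hold under $\bar P_v$.

(i) With high probability, the clique of mates and each anchor clique contain at most $3\log_2d$ susceptible vertices at all times in $[0,T]$.

(ii) We have $\sup_{t\le T}|Y(t)-\rho|=\OP(\zeta)$.
\end{lemma}

\begin{proof}
(i) Let $Z(t)$ count the susceptible vertices in one of these cliques, and let $s\le d$ be its size. Then $Z(0)=0$. The count increases at rate $\gamma(s-Z)$ and decreases at rate at least $\beta Z(s-Z)$. The drift of $2^Z$ is thus at most
\[
2^Z(s-Z)(\gamma-\beta Z/2)\le 2^{2\gamma/\beta}\gamma d.
\]
By optional stopping, $2^Z$ exceeds $d^3$ by time $T$ with probability at most $(1+2^{2\gamma/\beta}\gamma dT)/d^3=o(1)$. There are $O(1)$ cliques to consider.

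(ii) Realize the leaf rates in \eqref{eq:averaged} as follows. Each $u\in U_j$ has recovery marks and an independent Poisson clock of rate $\beta$. When the clock rings, $u$ selects $v$ with probability $1/B$ and $a_j$ otherwise. It becomes infected if the selected vertex is infected. Otherwise we say that the ring \emph{fails}.

Let $\xi_u$ start at $X_u(0)$, be set to $1$ at every ring, and be set to $0$ at every recovery mark. These are $BD$ i.i.d.\ stationary chains with mean $\rho$. We have $\xi_u\ge X_u$, with equality unless the latest ring of $u$ failed.

Let $\sigma$ be the minimum of $T$ and the first time that $Y<\rho/2$ or the bound in (i) is violated. Before $\sigma$, failures occur at total rate at most
\[
\beta D(1-X_v)+O(B\log d)\le\tfrac2\rho\,p_v(1-X_v)+O(B\log d).
\]
By \eqref{eq:Lambda}, the expected number of failures by time $\sigma$ is $O(BT\log d)$. Together with Lemma \ref{lem:chains}, this gives
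\[
\sup_{t\le\sigma}|Y(t)-\rho|=\OP\Big(\sqrt{\tfrac{T}{BD}}+\tfrac{T\log d}{D}\Big)=\OP(\zeta).
\]
In particular, $Y(\sigma)\ge\rho/2$ with high probability. Combined with (i), this shows that $\sigma=T$ with high probability.
\end{proof}

\subsection{Averaging over the hidden neighbors}

\begin{lemma}
\label{lem:tv}
The total variation distance between $P_v$ and $\bar P_v$ is $o(1)$.
\end{lemma}

We will average the $D$ blocks one at a time, as in Lindeberg's replacement method. A direct coupling bounds the error per block only by a quantity of order $T/d$, which is too large to sum. The next lemma shows that the first-order error cancels. Let $(\cF_t)$ be the filtration generated by the trajectory.

\begin{lemma}
\label{lem:averaging}
Let $(p^a)$ be a finite family of rate systems with a common initial law, and let $P^a$ be their laws. Let $\tilde P$ be the law of $\tilde p:=\avg_ap^a$, where $\avg$ is the uniform average. Put
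\[
\Delta^a_t:=\sum_u(1-X_u(t))\,\big|p^a_u(X(t))-\tilde p_u(X(t))\big|.
\]
Suppose that $\tau\le T$ is a stopping time with $\int_0^\tau\Delta^a_t\,dt\le z$ for every $a$ and every trajectory. Then the total variation distance between $\avg_aP^a$ and $\tilde P$ on $\cF_\tau$ is at most $2z^2$.
\end{lemma}

\begin{proof}
All expectations are under $\tilde P$. Since $p^a_u=0$ wherever $\tilde p_u=0$, the law $P^a$ has a density process $L^a$ with respect to $\tilde P$. It is a martingale satisfying
\begin{equation}
\label{eq:sde}
L^a_t=1+\sum_u\int_0^tL^a_{s-}\,g^a_u(s)\,dM_u(s).
\end{equation}
Here $M_u$ is the compensated counting process of the infections of $u$. The integrand $g^a_u(s)$ is $p^a_u/\tilde p_u-1$ evaluated at $X(s-)$, and is $0$ where $\tilde p_u=0$. For predictable $H$, bounding the jumps and the compensator separately gives
\begin{equation}
\label{eq:variation}
\E\Big|\sum_u\int_0^\tau H_s\,g^a_u\,dM_u\Big|\le2\,\E\int_0^\tau|H_s|\Delta^a_s\,ds.
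\end{equation}
Taking $H_s=L^a_{s-}$ and using the martingale property, we get
\[
\E|L^a_\tau-1|\le2\,\E\Big[L^a_\tau\int_0^\tau\Delta^a_s\,ds\Big]\le2z.
\]
Next, $\avg_ag^a_u=0$, so \eqref{eq:sde} implies
\[
\avg_aL^a_\tau-1=\avg_a\sum_u\int_0^\tau(L^a_{s-}-1)\,g^a_u\,dM_u.
\]
Apply \eqref{eq:variation} with $H_s=L^a_{s-}-1$. Since $|L^a-1|$ is a submartingale,
\begin{align*}
\E|\avg_aL^a_\tau-1|&\le2\avg_a\E\Big[|L^a_\tau-1|\int_0^\tau\Delta^a_s\,ds\Big]\\
&\le4z^2.
\end{align*}
The total variation distance is half of the left side.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tv}]
In the plain case the two laws are equal, so consider the diluted case. Put
\[
w:=4(2\gamma T+4\log D)/(\beta d).
\]
Let $\tau$ be the minimum of $T$ and the first time that one of $v,a_1,\dots,a_D$ has been susceptible for a total time $w$.

Under $\bar P_v$, Lemma \ref{lem:typical} shows that with high probability each of these $D+1$ vertices has infection rate at least $\beta d/3$ throughout $[0,T]$. By \eqref{eq:Lambda}, each has $\Lambda_u\le2\gamma T+4\log D$ except with probability $D^{-2}$. On these events their susceptible times are at most $3w/4$. Hence $\bar P_v(\tau<T)=o(1)$.

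The rates of $G_{v,A}$ are the sum of a term not depending on $A$ and one term for each $A_j$. Suppose that the terms of blocks $1,\dots,j-1$ have been averaged and that $A_{j+1},\dots,A_D$ are fixed. Consider the resulting family of rate systems indexed by $a=A_j\in U_j$. The rate of $u\in U_j$ differs from its average by
\[
\beta\big(\mathbf 1\{u=a\}-1/B\big)(X_v-X_{a_j}).
\]
The absolute values of these differences sum to at most $2\beta|X_v-X_{a_j}|$. The rates of $v$ and $a_j$ each differ from their averages by at most $\beta$, and no other rate depends on $a$. Therefore
\[
\Delta^a\le3\beta\big((1-X_v)+(1-X_{a_j})\big),
\]
and Lemma \ref{lem:averaging} applies with $z=6\beta w$.

Average its conclusion over $A_{j+1},\dots,A_D$ and sum over $j$. The distance between $P_v$ and $\bar P_v$ on $\cF_\tau$ is then at most
\[
72\beta^2Dw^2=O\big((T+\log d)^2/d\big)=o(1).
\]
For every $\cE\in\cF_T$, the event $\cE\cap\{\tau=T\}$ belongs to $\cF_\tau$. So does $\{\tau<T\}$, which thus has probability $o(1)$ under both laws. The lemma follows.
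\end{proof}

\subsection{The likelihood ratio: Proof of Proposition \ref{prop:hidden}}

Call a trajectory \emph{regular} if at every time in $[0,T]$ some mate of $v$ is infected. By Lemma \ref{lem:typical}, this holds with high probability under $\bar P_v$. On regular trajectories $q_v\ge\beta$. For $u\ne v$ we always have $p_u\le q_u$. On the set of regular trajectories, $\bar P_v$ therefore has density $e^\ell$ with respect to $Q$, where $\ell=\sum_u\ell_u$ and
\begin{equation}
\label{eq:llr}
\ell_u=\sum_t\log\frac{p_u}{q_u}(X(t-))-\int_0^T(p_u-q_u)(1-X_u)\,dt.
\end{equation}
The sum is over the infection times of $u$ in $(0,T]$. Set $\ell:=\infty$ on all other trajectories. For every event $\cE$ and every real $x$,
\begin{equation}
\label{eq:change}
\bar P_v(\cE\cap\{\ell\le x\})\le e^xQ(\cE).
\end{equation}

\begin{lemma}
\label{lem:llr}
Under $\bar P_v$,
\[
\ell\le N_v\,\varphi(r)+\OP\big(\sqrt T+T/B\big).
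\]
If $d=\lceil\rho D\rceil$, then $\ell\le\OP(1+T/B)$.
\end{lemma}

\begin{proof}
Within this proof, replace $q_v$ by $\max\{q_v,\beta\}$. This changes nothing on regular trajectories. With the convention $0/0=0$, define
\[
\chi_u:=\int_0^T\frac{(p_u-q_u)^2}{q_u}(1-X_u)\,dt.
\]
Note that $(p_u-q_u)+(p_u-q_u)^2/q_u=p_u^2/q_u-p_u$. For any $J\subset V$, the variable $\exp\sum_{u\in J}(\ell_u-\chi_u)$ is thus the density, with respect to $\bar P_v$, of the rate system in which $p_u$ is replaced by $p_u^2/q_u$ for $u\in J$. It has mean $1$, so Markov's inequality gives
\begin{equation}
\label{eq:chi}
\sum_{u\in J}\ell_u\le\sum_{u\in J}\chi_u+\OP(1).
\end{equation}
The rates $p$ and $q$ differ only at the mates, the leaves and $v$. We treat these in turn, using Lemma \ref{lem:typical} and \eqref{eq:Lambda}.

\emph{The mates.} With high probability, at most $3\log_2d$ mates are susceptible at any time. Each of them has $|p_u-q_u|\le\beta$ and $q_u\ge\beta d/2$. Their $\chi_u$ therefore sum to $\OP(T(\log d)/d)=\oP(1)$.

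\emph{The leaves.} For $u\in U_j$ we have $q_u-p_u=\beta(1-X_v)/B$. Moreover, $q_u=\beta$ unless $a_j$ is susceptible, in which case $q_u=\beta/B$. With high probability only $O(\log d)$ anchors are susceptible at any time. The $\chi_u$ of the leaves then sum to at most
\[
\beta\big(D/B+O(\log d)\big)\int_0^T(1-X_v)\,dt.
\]
With high probability the integral is at most $2\Lambda_v/(\beta\rho D)=\OP(T/D)$. So the sum is $\OP(T/B)+\oP(1)$. Applying \eqref{eq:chi} with $J=V\setminus\{v\}$, we conclude that
\begin{equation}
\label{eq:others}
\ell\le\ell_v+\OP(1+T/B).
\end{equation}

\emph{The vertex $v$.} Uniformly on $[0,T]$, we have $p_v=\beta\rho D(1+\OP(\zeta))$ and $q_v=\beta d(1+\OP(\zeta))$. Hence $p_v/q_v=r(1+\OP(\zeta))$. Since $r\ge1/2$ and $N_v,\Lambda_v=\OP(T)$,
\begin{align*}
\ell_v&=N_v\log r-(1-1/r)\Lambda_v+\OP(T\zeta)\\
&=N_v\varphi(r)+(1-1/r)(N_v-\Lambda_v)+\OP(T\zeta).
\end{align*}
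We have $N_v-\Lambda_v=\OP(\sqrt T)$ by \eqref{eq:Lambda}, and $T\zeta=o(\sqrt T)$ by \eqref{eq:standing}. Together with \eqref{eq:others}, this proves the first claim.

If $d=\lceil\rho D\rceil$, then $r=1+O(1/d)$ and $p_v/q_v=1+\OP(\zeta)$. It follows that $\chi_v=\OP(\zeta^2)\Lambda_v=\OP(T^2/d)=\oP(1)$. The second claim follows from \eqref{eq:others} and from \eqref{eq:chi} with $J=\{v\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hidden}]
Let $b\ge1$ and $\cE_v:=\{v\in\hHD,\ |\hHD|\le b\}$. Because $Q$ does not depend on $v$, we have $\sum_{v\in\cC}Q(\cE_v)\le b$. For $k\le\infty$ and real $x$, Lemma \ref{lem:tv} and \eqref{eq:change} give
\begin{multline*}
\p(\cE_v,\ N_v\le k)\\
\le\max_{v\in\cC}\bar P_v(N_v\le k,\ \ell>x)+\frac{2be^x}{n}+o(1).
\end{multline*}
For (a), take $b=m$ and $x=(\log n+k\varphi(r))/2$. The first term tends to $0$ by Lemma \ref{lem:llr} and \eqref{eq:margin}. The second does too, since $\log n-k\varphi(r)\to\infty$.

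For (b), take $k=\infty$, $b=\max\{b_n,1\}$ and $x=\frac12\log(n/b)$. Then $x\to\infty$, while $\ell\le\OP(1)$ by Lemma \ref{lem:llr}. The second term is $2\sqrt{b/n}=o(1)$.
\end{proof}

\subsection{Proofs of the lower bounds in Theorems \ref{thm:reinfections}, \ref{thm:time} and \ref{thm:transition}}

Let Assumptions \ref{as:gap} and \ref{as:converse} hold. Suppose that $T=\Omega(1)$, $T=O(K_*)$ and $k\le(1-\epsilon/2)K_*$. Then \eqref{eq:standing} holds, and the numerator in \eqref{eq:margin} is at least $(\epsilon/2)\log n$. By passing to subsequences, we may assume that $r\to\infty$ or that $r$ is bounded.

If $r\to\infty$, use the plain case. Then $\sqrt T+T=O(K_*)=o(\log n)$. If $r$ is bounded, use the diluted case. Then $B\to\infty$ and $T=O(\log n)$, so $\sqrt T+T/B=o(\log n)$. In both cases \eqref{eq:margin} holds, and therefore so does \eqref{eq:hidden}.

\begin{proof}[Proof of Theorem \ref{thm:reinfections}(b)]
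Take $T=K/\gamma$ and $k=\lfloor(1+\epsilon/2)K\rfloor\le(1-\epsilon/2)K_*$. By Corollary \ref{cor:poisson},
\[
\p(K\le N_v\le k)=\p(K\le\Poi(K)\le k)+o(1).
\]
The Poisson probability is positive for every $K\ge1$ and tends to $1/2$ as $K\to\infty$. It is thus at least some $2c(\epsilon)>0$. On the event $\{K\le N_v\le k\}$ we have $\HD\cap V_K(T)=\{v\}$. By \eqref{eq:hidden}, the probability that this event occurs and $\hHD=\{v\}$ is $o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:time}]
Since $\Pi_n$ is nondecreasing in $T$, we may take $T=(1-\epsilon)K_*/\gamma$. Let $k=\lfloor(1-\epsilon/2)K_*\rfloor$. As $K_*\to\infty$, Corollary \ref{cor:poisson} gives $N_v\le k$ with high probability. Then \eqref{eq:hidden} gives $\p(\hHD=\{v\})=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transition}]
The hypothesis on $T$ forces $D\to\infty$ and $D=o(n)$. Put $d':=\lceil\rho D\rceil$. Then $d'\le d$, so $\cG(1,d',D)\subset\cG(1,d,D)$. Use the diluted case with $d'$ in place of $d$. Conditions \eqref{eq:standing} hold and $T=o(B)$, so Proposition \ref{prop:hidden}(b) gives $\p(v\in\hHD)=o(1)$. For some choice of $v$, $A$ and initial state, the probability is no larger than this average.
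\end{proof}

\subsection{Constant time horizons: Proof of the lower bounds in Theorem \ref{thm:exact}}

Let $T$ be fixed and let $k:=\lfloor1/\alpha\rfloor=K_\alpha-1$. We first show that \eqref{eq:hidden} holds for a suitable random instance. If $d\to\infty$, then
\[
k\varphi(r)\le k\log(D/d)\le\log n-\log d+O(1),
\]
so Proposition \ref{prop:hidden}(a) applies in the plain case. This covers integer $1/\alpha$. Otherwise $k\alpha<1$, and $d$ may be bounded. Small cliques can die out, so here we use a different construction.

\begin{lemma}
\label{lem:matching}
Let $D=\lceil n^\alpha\rceil$, and let $k$ and $T$ be fixed with $k\alpha<1$. There is a random graph in $\cG(1,1,D)$ with $\HD=\{v\}$ such that, starting with all vertices infected, every estimator satisfies \eqref{eq:hidden}.
\end{lemma}

\begin{proof}
Let $g=g_n\to\infty$ so slowly that $(2g)!=n^{o(1)}$. Set aside $D$ leaves. Divide the other vertices into groups of size $2g$, leaving fewer than $2g$ isolated. Put an independent uniform perfect matching on each group. Choose $v$ uniformly among the grouped vertices and join it to all the leaves. Let $P_v$ be the law of the trajectory given $v$. Let $Q$ be the law under which the groups evolve on their random matchings alone and each leaf is infected at constant rate $\beta$.

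Condition on the matching $\mu$ in the group of $v$, and let $v'$ be the partner of $v$. Let $H$ be the total susceptible time of $v$ in $[0,T]$. If $N_v\le k$, then $H\le W_{k+1}(v)$. By Lemma \ref{lem:high}, the latter is at most $\sqrt{\log n}/D$ with high probability. Also, with probability $1-(1-e^{-2\gamma T})^{g-1}=1-o(1)$, some other pair $\{u_1,u_2\}$ of $\mu$ has no recovery in $[0,T]$.

Fix a pair $\{u_1,u_2\}\ne\{v,v'\}$ of $\mu$. Let $\mu'$ be obtained from $\mu$ by matching $v$ to $u_1$ and $v'$ to $u_2$. Consider the trajectories on which $u_1$ and $u_2$ never recover, $N_v\le k$, and $H\le\sqrt{\log n}/D$. On these trajectories, $Q(\cdot\mid\mu')$ infects $v$, $v'$ and each leaf at rate exactly $\beta$. The law $P_v(\cdot\mid\mu)$ infects $v$ at rate at most $\beta(D+1)$, and infects $v'$ and each leaf at rate $\beta X_v$. All other factors of the two likelihoods agree. By \eqref{eq:llr}, the density of $P_v(\cdot\mid\mu)$ with respect to $Q(\cdot\mid\mu')$ on these trajectories is at most
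\[
(D+1)^ke^{\beta(D+2)H}\le n^{k\alpha+o(1)}.
\]
Moreover, $Q(\cdot\mid\mu')\le(2g)!\,Q(\cdot)$.

Let $\cE_v:=\{v\in\hHD,\ |\hHD|\le m\}$. Summing over the $g-1$ possible pairs and averaging over $\mu$, we obtain
\[
P_v(\cE_v,\ N_v\le k)\le n^{k\alpha+o(1)}Q(\cE_v)+o(1).
\]
Since $\sum_vQ(\cE_v)\le m$, the average of the right side over the $(1-o(1))n$ choices of $v$ is $o(1)$.
\end{proof}

In either case we have a random instance for which \eqref{eq:hidden} holds with $k=K_\alpha-1$. By Corollary \ref{cor:poisson}, $\p(N_v=k)\to\p(\Poi(\gamma T)=k)>0$. On this event $\HD\cap V_K(T)=\{v\}$ for all $1\le K\le k$. So \eqref{eq:hidden} proves the necessity in part (a).

For part (b), take $m$ independent copies of the instance on disjoint sets of $\lfloor n/m\rfloor$ vertices, with the same $d$ and $D$, and leave any remaining vertices isolated. Reducing the number of vertices by a constant factor affects neither of the two arguments above. Let $v_1,\dots,v_m$ be the high-degree vertices. For the $i$th copy, the other copies act as independent randomization of the estimator, so \eqref{eq:hidden} holds for each $v_i$. Therefore
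\begin{align*}
\p\big(\hHD=\HD\big)&\le\p(N_{v_i}\ge K_\alpha\text{ for all }i)+o(1)\\
&=\p\big(\Poi(\gamma T)\ge K_\alpha\big)^m+o(1),
\end{align*}
where the equality uses independence and Corollary \ref{cor:poisson}. This matches \eqref{eq:success}. \qed

\section{Conclusion}
\label{sec:conclusion}

We have determined the number of re-infections and the observation time needed to find super-spreaders in an SIS epidemic when the degree ratio stays above $1+\gamma/\beta$. In this range, a test that examines each vertex separately is minimax optimal to leading order. At or below that ratio, polynomial degrees require polynomial observation time.

We do not know whether the bound in Theorem \ref{thm:transition} has the right exponent, or how the observation time behaves as $r$ decreases to $1$ with $n$. It also remains to remove the condition on $d$ in Assumption \ref{as:converse}, and to find the limit in Theorem \ref{thm:exact} when $d$ is bounded and $1/\alpha$ is an integer.

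\end{document}
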